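# Breakdown points of trimmed likelihood estimators for binary responses: the phase transition in designed experiments

Claude

*Autonomous unpublished manuscript*

## Summary

The breakdown formula of Müller and Neykov (2003) for logistic regression requires successes and failures at every design point. We treat binary responses with $p$ parameters and $N$ observations, where $p/N\to\kappa\in(0,1)$. Two classes of nonrandom designs with intercept are covered: complete $2^k$ factorial experiments with all interactions up to a given order, and designs with a transitive symmetry group whose hat matrix has off-diagonal entries $O((\log N)^{-3})$.

If the parameter is a fixed intercept plus an isotropic normal vector, possibly zero, these designs have exactly the phase transition found by Candès and Sur (2020) for Gaussian covariates. Above the critical ratio, every trimmed likelihood estimator has breakdown point zero with probability tending to one. Below it, with probability tending to one, the maximum likelihood estimator exists and, like mildly trimmed estimators, withstands a growing number of corrupted responses. For one family of designs we also obtain the exact order of the breakdown point. For complete factorial experiments we also find the critical ratio when the parameter is nonrandom and involves a fixed number of factors.

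*Key words:* Breakdown point, overlap, d-fullness, logistic regression, phase transition, factorial experiment, universality, threshold degree

*AMS subject classification:* Primary 62J12, secondary 62F35, 62K15

*Running title:* Phase transition in designed experiments

## 1 Introduction

Consider independent responses $y_1,\dots,y_N\in\{-1,1\}$ with $\Pr(y_n=1)=\pi(x_n^\top\beta)$, where $\pi(t):=e^t/(1+e^t)$ and the design $X:=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times p}$ has rank $p$. The negative log-likelihoods are $l_n(y,\beta):=\log(1+\exp(-y_nx_n^\top\beta))$, with ordered values $l_{(1)}\le\dots\le l_{(N)}$. For weights $w_n\ge0$ with $w_h>0$, the weighted trimmed likelihood estimator is

$$WTL_h(y):=\arg\min_\beta\sum_{n=1}^h w_n\,l_{(n)}(y,\beta).$$

Unit weights give $TL_h$, and $TL_N$ is the maximum likelihood (ML) estimator.

Müller and Neykov (2003) connected the fullness parameter of Vandev (1993) with the quantity

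$$\mathcal N(X):=\max_{b\ne0}\operatorname{card}\{n;\ x_n^\top b=0\}$$

of Müller (1995). This gave breakdown points for designed experiments, where the $x_n$ are seldom in general position. For logistic regression they assumed that both outcomes occur at each design point. They left open the remaining case, which involves the overlap of Christmann and Rousseeuw (2001). Binary responses violate their assumption at every point. The first question is then whether the breakdown point is positive at all, since the ML estimator does not exist without overlap (Albert and Anderson 1984).

For Gaussian covariates the answer is known. Let $G,Z$ be independent standard normal variables, let $Y\in\{-1,1\}$ satisfy $\Pr(Y=1\mid G,Z)=\pi(\beta_0+\gamma G)$, and set

$$\kappa^*(\beta_0,\gamma):=\min_{a,b\in\mathbb R}E\,\bigl(Z-Y(a+bG)\bigr)_+^2 .\tag{1}$$

For intercept $\beta_0$ and signal variance $\gamma^2$, Candès and Sur (2020) proved that the ML estimator exists asymptotically if $\lim p/N<\kappa^*$ and fails to exist if $\lim p/N>\kappa^*$. Related capacity calculations go back to Gardner (1988). Tang and Ye (2020) treated elliptical covariates, and Chardon, Lerasle and Mourtada (2024) gave finite-sample results. These proofs rest on the randomness of the covariates.

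For nonrandom designs, the main results concern $\beta=0$, where $\kappa^*=1/2$. Cover (1965) treated general position. Anthony (2026) treated the complete factorial experiment in the language of polynomial threshold functions. Both use only the linear dependences among the $x_n$. For $\beta\ne0$ these no longer determine the probability of overlap.

There are also universality theorems for iterative algorithms with structured matrices; see Dudeja, Lu and Sen (2023), Wang, Zhong and Fan (2024) and Gorini et al. (2026). They concern matrices with entries of size about $N^{-1/2}$, whereas the hat matrices of our factorial models have off-diagonal entries of order $(\log N)^{-1/2}$. They also describe empirical averages and so leave $o(N)$ observations uncontrolled. This does not decide overlap, in particular when $N-\mathcal N(X)=o(N)$. In the related problem of sparse recovery, Monajemi et al. (2013) observed numerically that deterministic matrices share the Gaussian phase transition.

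We prove that the whole boundary (1) holds for explicit nonrandom designs with intercept, when the direction of the signal is chosen at random. The designs are the complete factorial experiments with all interactions up to a given order, and the designs with a transitive symmetry group and off-diagonal hat entries $O((\log N)^{-3})$. To our knowledge, this is the first proof of (1) for explicit designs beyond the case $\beta=0$. Below the boundary we also bound the breakdown point and the fitted values under contamination.

The proof constructs a vector with exactly the observed signs, either in the model space or in its orthogonal complement. An approximate solution comes from the orthogonal, or memory-free, message passing iteration of Ma and Ping (2017) and Çakmak and Opper (2019). We analyse it, with no rate condition on the hat entries, by the second order Poincaré inequality of Chatterjee (2009), which Lei, Bickel and El Karoui (2018) used for M-estimators. The remaining errors are removed by repeated truncation, as in Lyubarskii and Vershynin (2010); compare also Kim and Roche (1998). The uncertainty principle used by Lyubarskii and Vershynin fails for factorial experiments, and we replace it by a concentration argument.

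Section 2 states the general result. Sections 3 and 4 contain the two steps of the construction. Section 5 applies the result to designs with small hat entries, and Section 6 to complete factorial experiments.

## 2 Breakdown points and overlap

We write $|\cdot|$ for the Euclidean and the operator norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Let $V$ be the column space of $X$ and $H$ the orthogonal projection on $V$. Set

$$\mu(X):=\max_{i\ne j}|H_{ij}|,\qquad \mathcal S(X):=\min_{b\ne0}\frac{|Xb|_1}{|Xb|_\infty},\qquad \mathcal O(y,X):=\min_{b\ne0}\operatorname{card}\{n;\ y_nx_n^\top b<0\}.$$

The last quantity is the overlap. The second is a quantitative version of $N-\mathcal N(X)$ and never exceeds it.

**Definition 1.** *The breakdown point $\epsilon^*(WTL_h,y,X)$ is $M/N$, where $M\ge0$ is the least number of responses which must be changed to make the set of minimizers empty or unbounded.*

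Recall that $\{l_n(y,\cdot)\}$ is $d$-full if the maximum of any $d$ of these functions has bounded sublevel sets.

**Lemma 1.** *The family $\{l_n(y,\cdot)\}$ is $d$-full if and only if $d>N-\mathcal O(y,X)$. Moreover,*

$$\mathcal O(y,X)-(N-h)\ \le\ N\epsilon^*(WTL_h,y,X)\ \le\ \mathcal O(y,X)\ \le\ \tfrac12(N-\mathcal N(X)).$$

**Proof.** The nonempty sublevel sets of $\max_{n\in I}l_n$ have the form $\{\beta;\ y_nx_n^\top\beta\ge C\text{ for }n\in I\}$. They are all bounded exactly when no $b\neq0$ satisfies $y_nx_n^\top b\ge0$ on $I$. This gives the first assertion.

Changing $M$ responses changes the overlap by at most $M$. If $M<\mathcal O-(N-h)$, each of the finitely many corrupted samples therefore gives an $h$-full family. The objective is continuous and at least $w_hl_{(h)}$, so its minimizers form a nonempty compact set.

By changing $\mathcal O$ responses we can make all $l_n$ nonincreasing in some direction $b\ne0$. The set of minimizers is then empty or unbounded. For the last inequality, compare $b$ and $-b$, where $b$ attains $\mathcal N(X)$. ■

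If the numbers of trials may also be corrupted, Theorem 1 of Müller and Neykov (2003) and the first assertion give the lower bound $\frac1N\min\{N-h+1,\ \mathcal O-(N-h)\}$. We keep to Definition 1.

**Lemma 2.** *Suppose that $v\in V^\perp$ satisfies $1\le y_nv_n\le A$ for all $n$, and let $c:=1/(2+2A)$. Then $\mathcal O(y,X)\ge2c\,\mathcal S(X)$. If $\bar y$ differs from $y$ in $M$ places and $M+N-h\le c\,\mathcal S(X)$, then every $\hat\beta\in TL_h(\bar y)$ satisfies $|X\hat\beta|_1\le N/c$.*

**Proof.** Let $f=Xb\ne0$. From $\sum_n|v_n|y_nf_n=0$ we get $\sum_n(y_nf_n)_+\le A\sum_n(y_nf_n)_-$, and hence

$$\sum_n(y_nf_n)_-\ge2c\,|f|_1 .$$

Each term is at most $|f|_1/\mathcal S(X)$, which proves the first claim. After omitting at most $c\,\mathcal S(X)$ terms, the sum is still at least $c|f|_1$. Since $l_n(y,b)\ge(y_nf_n)_-$, the trimmed objective for $\bar y$ is at least $c|Xb|_1$. Its value at $b=0$ is $h\log2\le N$. ■

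We now consider sequences of designs with $N\to\infty$ and mostly suppress the index $N$.

**Definition 2.** *A sequence of designs is called diffuse if the following conditions hold.*

*(i) The space $V$ contains $\mathbf 1=(1,\dots,1)^\top$ and is invariant under a transitive group $\mathcal G$ of permutations of the observations.*

*(ii) $\mu(X)\to0$.*

*(iii) For each of $U=V$ and $U=V^\perp$ there is a matrix $B$ commuting with $\mathcal G$ such that $|B|=O(1)$, $\max_{i,j}|B_{ij}|=O((\log N)^{-3})$, and $u-Bu\in U$ for all $u\in\mathbb R^N$.*

By (i), $H$ commutes with $\mathcal G$ and has constant diagonal $p/N$. Fix $\beta_0\in\mathbb R$ and $\gamma\ge0$. Let $\xi$ be standard normal in $\mathbb R^N$ and define $\beta$ by

$$X\beta=\beta_0\mathbf 1+\gamma g,\qquad g:=\sqrt{N/p}\;H\xi. \tag{2}$$

Each $g_n$ is standard normal. If $X^\top X=NI$, then (2) adds independent $N(0,\gamma^2/p)$ coefficients to the intercept $\beta_0$. For $\gamma=0$ the parameter is nonrandom.

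Probabilities refer to $\beta$ and $y$ together. By Markov's inequality, the conclusions also hold conditionally on $\beta$, outside a set of parameters of vanishing probability.

**Theorem 1.** *Let the designs be diffuse with $p/N\to\kappa\in(0,1)$, let $\beta$ be given by (2), and write $\kappa^*=\kappa^*(\beta_0,\gamma)$.*

*(a) If $\kappa>\kappa^*$, then with probability tending to one $\mathcal O(y,X)=0$, so that every $WTL_h$ has breakdown point zero.*

*(b) If $\kappa<\kappa^*$, there is $c=c(\beta_0,\gamma,\kappa)>0$ such that the following holds with probability tending to one. The ML estimator exists, and every $WTL_h$ with $N-h\le c\,\mathcal S(X)$ satisfies*

$$\frac{c\,\mathcal S(X)}N\le\epsilon^*(WTL_h,y,X)\le\frac{N-\mathcal N(X)}{2N}.$$

*If any $M$ responses are changed, where $M+N-h\le c\,\mathcal S(X)$, all values $\hat\beta$ of $TL_h$ satisfy $\frac1N\sum_n|x_n^\top\hat\beta|\le1/c$.*

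Both parts follow from one result on sign representations.

**Theorem 2.** *Under the assumptions of Theorem 1, let $U:=V$ if $\kappa>\kappa^*$ and $U:=V^\perp$ if $\kappa<\kappa^*$. There is $A=A(\beta_0,\gamma,\kappa)$ such that, with probability tending to one, some $v\in U$ satisfies $1\le y_nv_n\le A$ for all $n$.*

**Proof of Theorem 1.** In case (a), the vector $v\in V$ separates the sample, and Lemma 1 applies. In case (b), apply Lemma 2 and then Lemma 1. ■

## 3 Approximate sign representations

This section and the next prove Theorem 2. Let $P$ be the orthogonal projection on $U$. Put $\lambda_N:=\dim U/N$ and $s_N:=\sqrt{\lambda_N(1-\lambda_N)}$, with limits $\lambda$ and $s$. The symmetric matrix

$$K:=(P-\lambda_NI)/s_N$$

has bounded norm and zero diagonal, and its entries tend uniformly to zero. It acts on $V$ as a scalar, and

$$K^2=I+c_NK,\qquad c_N:=(1-2\lambda_N)/s_N.\tag{3}$$

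We begin with the scalar problem behind (1). Let $\mathcal L$ be the span of $1$ and $G$. Let $\mathcal F$ be the convex cone of bounded functions $F(z,g,y)$ which have bounded continuous first and second derivatives in $(z,g)$ and satisfy $\inf yF>0$. In the next lemma, expectations refer to $(Z,G,Y)$.

**Lemma 3.** *There are $F\in\mathcal F$ and $\ell\in\mathcal L$, with $\ell=0$ if $U=V^\perp$, such that*

$$\varphi(z,g,y):=\bigl(F(z,g,y)-\ell(g)-sz\bigr)/\lambda$$

*satisfies*

$$E\varphi=EZ\varphi=EG\varphi=0,\qquad E\varphi^2=1,\qquad E(\partial_z\varphi)^2<1.\tag{4}$$

**Proof.** We use three facts. The cone $\mathcal F$ is dense in $\{F\in L^2;\ YF\ge0\}$. The variable $YZ$ is standard normal and independent of $(G,Y)$. No nonzero $\ell\in\mathcal L$ satisfies $Y\ell\ge0$ almost surely; in particular, the minimum in (1) is attained.

We first find $F\in\mathcal F$ whose orthogonal projection $\ell$ on $\mathcal L$ satisfies

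$$\|Z-(F-\ell)\|_2^2<\lambda,\tag{5}$$

with $\ell=0$ if $U=V^\perp$. For $U=V$, the squared distance from $Z$ to $\mathcal F+\mathcal L$ is $\kappa^*<\lambda$. This gives (5), because $Z\perp\mathcal L$.

For $U=V^\perp$, let $\ell^*$ minimize $E(YZ-Y\ell)_+^2$ and set $F^*:=Y(YZ-Y\ell^*)_+$. Stationarity gives $F^*\perp\mathcal L$. Hence $EZF^*=EF^{*2}=\kappa^*$ and $\|Z-F^*\|_2^2=1-\kappa^*<\lambda$. The projection of $\mathcal F$ on $\mathcal L$ is a convex cone contained in no half-plane, so it equals $\mathcal L$. Approximate $F^*$ by an element of $\mathcal F$, and restore orthogonality by adding small nonnegative multiples of four fixed elements of $\mathcal F$ with projections $\pm1,\pm G$. This gives (5).

Inequality (5) implies $2EZF>1-\lambda+\|F-\ell\|_2^2$. Thus $a:=EZF$ exceeds $\sqrt{1-\lambda}\,\|F-\ell\|_2$.

Expand $F-\ell$ in orthonormal Hermite polynomials of $Z$, with coefficients depending on $(G,Y)$. Let $A_j$ be the second moment of the $j$th coefficient. We have $A_0>0$, since otherwise $Y\ell=YE(F\mid G,Y)>0$. The function

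$$D(q):=\sum_{j\ge0}A_jq^{j-1}$$

is continuous and convex on $(0,1]$, with $D(0+)=\infty$ and $D(1)<a^2/(1-\lambda)$. Choose $q<1$ with $D(q)=a^2/(1-\lambda)$. Convexity gives $D'(q)<0$.

The function $F_q(z,g,y):=EF(\sqrt q\,z+\sqrt{1-q}\,Z,g,y)$ lies in $\mathcal F$ and has the same projection $\ell$. Its Hermite expansion gives

$$EZF_q=a\sqrt q,\qquad \|F_q-\ell\|_2^2=qD(q),\qquad E(\partial_zF_q)^2=qD(q)+q^2D'(q).$$

Multiply $F_q$ and $\ell$ by $(\lambda/(qD(q)))^{1/2}$. The three quantities become $s$, $\lambda$ and a number smaller than $\lambda$. Now (4) follows from $\lambda-s^2=\lambda^2$ and $E\partial_zF=EZF$. ■

Fix these functions, and fix $\vartheta$ with $E(\partial_z\varphi)^2<\vartheta<1$. Scalar functions act on vectors coordinatewise. Starting with an independent standard normal vector $z^0$, define

$$\varphi^t:=\varphi(z^t,g,y),\qquad z^{t+1}:=K\varphi^t .$$

Since $P\varphi^T=\lambda_N\varphi^T+s_Nz^{T+1}$ and $\ell(g)\in U$, we have for every $T$

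$$F(z^T,g,y)+u^0\in U,\qquad u^0:=s_Nz^{T+1}-sz^T+(\lambda_N-\lambda)\varphi^T.\tag{6}$$

The first summand has the required signs. The next lemma shows that most coordinates of $u^0$ are small.

**Lemma 4.** *For all fixed $T$ and $\theta>0$,*

$$\limsup_{N\to\infty}\bigl\|(|z_1^{T+1}-z_1^T|-\theta)_+\bigr\|_2\le\bigl\|(\sqrt{2\vartheta^T}\,|Z|-\theta)_+\bigr\|_2 .$$

Its proof needs an estimate for matrix products. Call a random vector a *field* if it is a $\mathcal G$-equivariant function of a fixed number of independent standard normal $N$-vectors. This includes $y$: with a further normal vector $\zeta$, we may set $y_n=1$ exactly when $\Phi(\zeta_n)\le\pi(\beta_0+\gamma g_n)$, where $\Phi$ is the normal distribution function.

By transitivity, the joint law of several fields at one coordinate does not depend on that coordinate. Hence fields $u,v$ satisfy

$$E(Ku)_1v_1=Eu_1(Kv)_1,\qquad \|(Ku)_1\|_2\le|K|\,\|u_1\|_2.\tag{7}$$

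Call $D=\operatorname{diag}(d)$ *centred* if $d$ is a field with $Ed_1\to0$ whose entries and whose Euclidean Lipschitz constant are bounded uniformly in $N$.

**Lemma 5.** *If $W=KD_1K\cdots D_{m-1}K$ with fixed $m$ and centred $D_1,\dots,D_{m-1}$, then $E\sum_jW_{1j}^4\to0$.*

**Proof.** By transitivity, this quantity equals $E\sum_iW_{i1}^4$ and $N^{-1}E\sum_{i,j}W_{ij}^4$. We use induction on $m$. For $m=1$, the rows of $K$ have bounded norm and uniformly small entries.

For $m>1$, write $W=L^aD_aR^a$ for each $a<m$. The Lipschitz property gives

$$|\nabla W_{ij}|^2\le C\sum_a\sum_n(L^a_{in})^2(R^a_{nj})^2.\tag{8}$$

The matrix with entries $(R^a_{nj})^2$ has bounded row and column sums, and thus bounded operator norm. The Gaussian Poincaré inequality in $L^4$ and the induction hypothesis give

$$\sum_{i,j}E(W_{ij}-EW_{ij})^4\le C\sum_{i,j}E|\nabla W_{ij}|^4\le C\sum_aE\sum_{i,n}(L^a_{in})^4=o(N).$$

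It remains to treat $EW=KMK$, where $M:=E(D_1K\cdots KD_{m-1})$. The entries of $EW$ are bounded, so it suffices to show $\operatorname{tr}MM^\top=o(N)$. For $m=2$ we have $M=ED_1=o(1)I$. For $m\ge3$, let primes denote an independent copy. Then

$$N^{-1}\operatorname{tr}MM^\top=E\bigl[(D_1D_1')_{11}\,\widetilde W_{11}\bigr],$$

where

$$\widetilde W:=KD_2\cdots K(D_{m-1}D'_{m-1})K\cdots D_2'K$$

has $2m-4$ factors $K$ and centred diagonal factors.

Apply (8) to $\widetilde W_{11}$. In each term, one of $L^a,R^a$ has at most $m-2$ factors $K$, and

$$\sum_n(L^a_{1n})^2(R^a_{n1})^2\le\Bigl(\sum_n(L^a_{1n})^4\Bigr)^{1/2}\Bigl(\sum_n(R^a_{n1})^4\Bigr)^{1/2}.$$

Both factors are bounded, and one tends to zero in $L^2$ by induction. The Poincaré inequality gives $\operatorname{Var}\widetilde W_{11}\to0$. Since $\widetilde W_{11}$ is bounded and $E(D_1D_1')_{11}\to0$, the claim follows. ■

We also use Theorem 2.2 of Chatterjee (2009). If $f$ is a $C^2$ function of a standard normal vector with finite fourth moment, its total variation distance from the normal law with the same mean and variance is at most

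$$2\sqrt5\ \bigl\||\nabla f|\bigr\|_4\,\bigl\||\nabla^2f|\bigr\|_4\big/\operatorname{Var}f.\tag{9}$$

**Proof of Lemma 4.** *Smoothing.* Approximate $y_1$ within $\delta$ in $L^2$ by a smooth compactly supported function $\chi(g_1,\zeta_1)$ with values in $[-1,1]$. Extend $\varphi$ affinely in $y$ and substitute $\chi$. Then subtract the projection on $1,z,g$ and normalize.

For small $\delta$ this gives a function $\tilde\varphi(z,g,\zeta)$ with bounded first and second derivatives. It satisfies (4) at independent standard normal arguments, with $E(\partial_z\tilde\varphi)^2<\vartheta$, and

$$|\tilde\varphi-\varphi|\le C|\chi-y|+C\delta(1+|z|+|g|).$$

By (7) and induction, the first coordinates of the two iterations differ by at most $C_t\delta$ in $L^2$, uniformly in $N$. We may let $\delta\to0$ after $N\to\infty$. It therefore suffices to treat $\tilde\varphi$, and we drop the tilde.

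*The normal limit.* Each $z^t$ is now a Lipschitz function of $(\xi,\zeta,z^0)$, uniformly in $N$. By (7) and Gaussian concentration, all moments of $z_1^t$ are bounded.

We show by induction that $(z_1^0,\dots,z_1^t,g_1,\zeta_1)$ converges in law to a centred normal vector $(Z_0,\dots,Z_t,G,G')$, where the $Z_i$ have variance one and are independent of $(G,G')$. This is clear for $t=0$. Suppose that it holds for $t$.

The matrices $D_i:=\operatorname{diag}\partial_z\varphi(z^i,g,\zeta)$, $i\le t$, are centred, because $E\partial_z\varphi=EZ\varphi=0$. Put $W^i:=KD_tK\cdots D_{i+1}K$, with $W^t:=K$. Let $J_{i,n}$ be the Jacobian of $(z_n^i,g_n,\zeta_n)$. The chain rule gives

$$\nabla^2z_1^{t+1}=\sum_{i=0}^t\sum_nW^i_{1n}\,J_{i,n}^\top\,\nabla^2\varphi(z_n^i,g_n,\zeta_n)\,J_{i,n}.$$

Since $\sum_nJ_{i,n}^\top J_{i,n}$ has bounded norm, $|\nabla^2z_1^{t+1}|\le C\sum_i\max_n|W^i_{1n}|$. This tends to zero in $L^4$ by Lemma 5, and the same holds for the earlier iterates. Applying (9) to linear combinations, we see that every subsequential limit of $(z_1^0,\dots,z_1^{t+1},g_1,\zeta_1)$ is normal, possibly degenerate.

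We identify its parameters. As $K$ acts as a scalar on $\mathbf 1$ and $g$, (7) and (4) give $Ez_1^{t+1}\to0$ and $Ez_1^{t+1}g_1\to0$. Gaussian integration by parts and Lemma 5 give

$$Ez_1^{t+1}\zeta_1=\sum_{i=0}^tE\,W^i_{11}\,\partial_\zeta\varphi(z_1^i,g_1,\zeta_1)\to0,\qquad Ez_1^{t+1}z_1^0=E\,W^0_{11}(D_0)_{11}\to0.$$

For $i\le t$, (3) and (7) give

$$Ez_1^{t+1}z_1^{i+1}=E\varphi_1^t\varphi_1^i+c_NE\varphi_1^tz_1^{i+1}.$$

The last term tends to zero. Indeed, in the limit $E(Z_{i+1}\mid Z_t,G,G')$ is a multiple of $Z_t$, and $EZ\varphi=0$. Therefore

$$EZ_{t+1}Z_{i+1}=E\,\varphi(Z_t,G,G')\,\varphi(Z_i,G,G').$$

This determines the limit and gives $EZ_{t+1}^2=1$, which completes the induction.

*Contraction.* Expand $\varphi$ in Hermite polynomials of its first argument, and use $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$. The last display then yields

$$E(Z_{t+2}-Z_{t+1})^2\le\vartheta\,E(Z_{t+1}-Z_t)^2.$$

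Since $E(Z_1-Z_0)^2=2$, the variance of $Z_{T+1}-Z_T$ is at most $2\vartheta^T$. ■

## 4 Exact sign representations

We return to the unsmoothed iteration. Our aim is to change $u^0$ by an element of $U$ so that all its coordinates become small.

We regard all variables as functions of $y$ and $\omega:=(g,z^0)\in\mathbb R^{2N}$. From now on, $\nabla$ is the derivative in $\omega$ at fixed $y$. Let $\Delta_jf$ be $f$ minus its value after reversing $y_j$, and put

$$\Gamma(f)^2:=|\nabla f|^2+\sum_j(\Delta_jf)_+^2.$$

The following moment inequality is of the type studied by Boucheron et al. (2005).

**Lemma 6.** *If $f$ is Lipschitz in $\omega$, then $\|f-Ef\|_m\le Cm\|\Gamma(f)\|_m$ for $m=2,4,8,\dots$, where $C$ does not depend on $f$, $m$ or $N$.*

**Proof.** Write $\pi_j:=\pi(\beta_0+\gamma g_j)$. Let $q$ be locally Lipschitz, with $q$ and $\nabla q$ of polynomial growth. Then

$$\partial_{g_j}E(q\mid\omega)=E(\partial_{g_j}q\mid\omega)+\gamma\pi_j(1-\pi_j)E(y_j\Delta_jq\mid\omega).$$

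The covariance matrix of $\omega$ has bounded norm. Apply the Gaussian Poincaré inequality to $E(q\mid\omega)$ and the Efron–Stein inequality conditionally on $\omega$. This gives

$$\operatorname{Var}q\le C_1E\Bigl[|\nabla q|^2+\sum_j\pi_j(1-\pi_j)(\Delta_jq)^2\Bigr].$$

Let $q$ be a function of $f$. The square $(\Delta_jq)^2$ does not depend on $y_j$. If it is nonzero, then $\Delta_jf>0$ for one value of $y_j$, and this value has conditional probability at least $\pi_j(1-\pi_j)$. We may thus replace $\pi_j(1-\pi_j)$ by the indicator of $\{\Delta_jf>0\}$. Taking $q=f$ proves the case $m=2$.

For $m\ge4$ put $R:=|f-Ef|$ and take $q=R^{m/2}$. On $\{\Delta_jf>0\}$ we have $|\Delta_jq|\le\frac m2(R+\Gamma(f))^{m/2-1}\Delta_jf$. By Hölder's inequality,

$$\|R\|_m^m\le\|R\|_{m/2}^m+C_1m^2\bigl(\|R\|_m+\|\Gamma(f)\|_m\bigr)^{m-2}\|\Gamma(f)\|_m^2 .$$

Suppose that the claim, with $C\ge1$, holds for $m/2$ and fails for $m$. Dividing by $\|R\|_m^m$ gives $1\le2^{-m}+eC_1/C^2$, which is false for large $C$. ■

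Let $\rho$ be the convex function which equals $0$ for $z\le1$, $(z-1)^2/2$ for $1\le z\le2$, and $z-3/2$ for $z\ge2$. Set

$$m_0:=\inf yF,\qquad \theta_t:=2^{-t}m_0/8,\qquad \psi_t(z):=\theta_t\bigl(\rho(z/\theta_t)-\rho(-z/\theta_t)\bigr).$$

Then $|z-\psi_t(z)|\le\frac32\theta_t$ and $|\psi_t(z)|\le(|z|-\theta_t)_+$. The derivative $\psi_t'$ is bounded by one and has Lipschitz constant $1/\theta_t$. With $u^0$ from (6) for some $T\ge1$, and $B$ from Definition 2, define the fields

$$u^{t+1}:=B\psi_t(u^t).$$

For a vector-valued function $u$, let $\Delta u$ be the matrix with columns $\Delta_ju$.

**Lemma 7.** *For all $(\omega,y)$ we have $|\nabla u^t|+|\Delta u^t|\le L_t:=\exp(C(T+t)^2)$, where $C$ does not depend on $T$, $t$ or $N$.*

**Proof.** Put $a(u):=\sup(|\nabla u|+\max_j|\Delta_ju|)$ and $b(u):=\sup|\Delta u|$. Multiplication by $K$ or $B$ increases both by at most a constant factor.

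Let $v$ be $\varphi(u,g,y)$ or $\psi_t(u)$. Let $\tau$ be the Lipschitz constant of the derivative in $u$, so that $\tau\le C$ or $\tau\le C2^t$, respectively. The first derivatives are bounded, and so is $\varphi(z,g,1)-\varphi(z,g,-1)$. Hence $a(v)\le C(1+a(u))$. Taylor's formula gives

$$\Delta_jv_n=d_n\Delta_ju_n+O\bigl(\tau(\Delta_ju_n)^2\bigr)+O(1_{\{j=n\}}),$$

where $d_n$ is bounded and does not depend on $j$. The matrix with entries $(\Delta_ju_n)^2$ has column sums at most $a(u)^2$ and row sums at most $b(u)^2$. Its norm is therefore at most $a(u)b(u)$, and

$$b(v)\le C\bigl(1+b(u)+\tau a(u)b(u)\bigr).$$

We start from $a(z^0)=1$ and $b(z^0)=0$. Thus $a$ grows at most geometrically, and the $i$th step multiplies the bound for $1+b$ by at most $C^i$. Since $u^0$ is a bounded linear combination of $z^{T+1}$, $z^T$ and $\varphi^T$, the assertion follows. ■

**Proof of Theorem 2.** Put $\varepsilon:=(\log N)^{-3}$ and

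$$e_t:=\bigl\|(|u_1^t|-\theta_t/2)_+\bigr\|_2 .$$

*One correction step.* A convex function $\Psi$ on $\mathbb R^N$ satisfies $\Delta_j\Psi(u)\le\nabla\Psi(u)^\top\Delta_ju$. By Lemma 7,

$$\Gamma(\Psi(u^t))\le L_t\,|(\nabla\Psi)(u^t)|.\tag{10}$$

For nondifferentiable $\Psi$, subgradients give the same bound with the Lipschitz constant of $\Psi$ on the right.

The quantity

$$\alpha:=\Bigl(\sum_nB_{1n}^2\,(|u_n^t|-\theta_t/2)_+^2\Bigr)^{1/2}$$

is a convex function of $u^t$ with Lipschitz constant $O(\varepsilon)$. Transitivity gives $E\alpha\le|B|e_t$. By Lemma 6,

$$\|\alpha\|_m\le C(e_t+mL_t\varepsilon).$$

Next, $u_1^{t+1}$ is a signed sum of the four convex functions $\sum_n(B_{1n})_\pm\,\theta_t\rho(\pm u_n^t/\theta_t)$ of $u^t$. The gradient of each has norm at most

$$\Bigl(\sum_nB_{1n}^21_{\{|u_n^t|>\theta_t\}}\Bigr)^{1/2}\le2\alpha/\theta_t.$$

Since $B\mathbf 1$ is a multiple of $\mathbf 1$, we also have $|Eu_1^{t+1}|\le|B|e_t$. Apply (10) and Lemma 6 to the four functions. With $\Lambda_t:=\exp(C(T+t)^2)$ and a larger $C$, we obtain

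$$\|u_1^{t+1}\|_m\le m^2\Lambda_t(e_t+\varepsilon),\qquad m=2,4,8,\dots\tag{11}$$

Take $m=4$ and use $(|z|-\theta/2)_+\le z^2/(2\theta)$. After enlarging $C$ once more,

$$e_{t+1}\le\Lambda_t(e_t+\varepsilon)^2.\tag{12}$$

*Choice of $T$.* For fixed $T$, we have $u_1^0-s(z_1^{T+1}-z_1^T)\to0$ in $L^2$. Lemma 4 gives

$$\limsup_{N\to\infty}e_0\le C\exp(-c\,\vartheta^{-T}),$$

with positive constants independent of $T$. Put $\delta_t:=\exp(-T^3(3/2)^t)$. We can therefore fix $T$ so large that $e_0\le\delta_0$ for all large $N$, and $4\Lambda_t\le\delta_t^{-1/2}$ for all $t\ge0$.

*The last step.* Let $t_N$ be the least $t$ with $\delta_t\le\varepsilon$. Then $t_N=O(\log\log\log N)$ and $\Lambda_{t_N}=(\log N)^{o(1)}$. In particular $4\Lambda_{t_N}\varepsilon\le1$ for large $N$. By (12) and induction, $e_t\le\max\{\delta_t,\varepsilon\}$ for $t\le t_N$, so $e_{t_N}\le\varepsilon$.

Choose a power of two $m\in[\log N,2\log N)$. By (11),

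$$E|u^{t_N+1}|_\infty\le N^{1/m}\|u_1^{t_N+1}\|_m\le(\log N)^{-1+o(1)}\to0 .$$

Finally, set

$$v:=F(z^T,g,y)+\sum_{t=0}^{t_N}\bigl(u^t-\psi_t(u^t)\bigr)+u^{t_N+1}.$$

This vector differs from the one in (6) by $\sum_{t\le t_N}(I-B)\psi_t(u^t)$, so $v\in U$. The coordinates of the middle sum are at most $3\theta_0=3m_0/8$ in absolute value. With probability tending to one we thus have

$$m_0/2\le y_nv_n\le\sup|F|+m_0/2\qquad\text{for all }n.$$

Divide by $m_0/2$. The resulting constant depends only on $F$, and hence only on $\beta_0,\gamma,\kappa$. ■

## 5 Application to designs with small hat entries

**Theorem 3.** *Let $p/N\to\kappa\in(0,1)$. Assume condition (i) of Definition 2 and $\mu(X)=O((\log N)^{-3})$. Then the designs are diffuse, so that Theorem 1 applies under (2), and*

$$\mathcal S(X)\ge(1-p/N)/\mu(X).$$

**Proof.** The matrix $B:=I-P/\lambda_N$ has zero diagonal and satisfies (iii) for either choice of $U$. For $f\in V$, the identity $f=Hf$ gives $(1-p/N)|f_n|\le\mu(X)|f|_1$. ■

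**Example 1 (Regular two-level designs).** The runs of a complete or regular fractional two-level design can be identified with a group, and the effects with its characters. Translations give condition (i) for every set of effects containing the intercept. If each other effect is included independently with probability $\kappa$, Hoeffding's inequality gives $\mu(X)=O(\sqrt{\log N/N})$ with probability tending to one. In this sense Theorem 3 covers almost all models for such a design.

For an explicit model, identify runs and effects with pairs from the field with $2^m$ elements, so that $N=4^m$. The effect $(a,b)$ is $(-1)^{\operatorname{tr}(ax+bx')}$. Include it when $ab$ belongs to an additive subgroup $J$ of fixed index $2^j$, $j\ge2$. Expand the indicator of $J$ in characters, and use

$$\sum_{a,b}(-1)^{\operatorname{tr}(cab+ax+bx')}=\pm2^m\qquad(c\ne0).$$

This gives $\kappa=2^{-j}$ and $\mu(X)\le N^{-1/2}$. The sum of the effects $(0,b)$ is supported on $\sqrt N$ runs, so $N-\mathcal N(X)\le\sqrt N$.

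The two bounds of Theorem 1(b) therefore have the same order. Under (2), the breakdown point of the ML estimator is of exact order $N^{-1/2}$ if $2^{-j}<\kappa^*$, and is zero if $2^{-j}>\kappa^*$, in both cases with probability tending to one.

**Example 2 (Trigonometric regression).** Symmetry alone does not suffice. Take equally spaced points on the circle and all frequencies up to $(p-1)/2$. A sample with at most $p-1$ cyclic sign changes is separated. With constant success probability $0.1$, separation thus has probability tending to one for $\kappa>2\cdot0.1\cdot0.9=0.18$. Formula (1) gives about $0.26$.

## 6 Application to complete factorial experiments

Let the runs be all $N=2^k$ points $x\in\{-1,1\}^k$. The model of order $r$ has the columns $\chi_S(x):=\prod_{i\in S}x_i$ with $\operatorname{card}S\le r$. Here $p/N\to\kappa$ is equivalent to

$$(2r-k)/\sqrt k\to z_0:=\Phi^{-1}(\kappa).$$

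The indicator of a subcube of codimension $r$ belongs to $V$, so that $N-\mathcal N(X)\le2^{k-r}=N^{1/2+o(1)}$. The hat entries are too large for Theorem 3, but another choice of $B$ is available.

**Theorem 4.** *The factorial models of order $r$ with $p/N\to\kappa\in(0,1)$ are diffuse, so that Theorem 1 applies under (2). There is an absolute constant $\eta>0$ such that $\mathcal S(X)\ge N^\eta$ for all large $k$.*

**Proof.** Sign changes of the factors give condition (i).

Consider a matrix which multiplies each $\chi_S$ by $m(\operatorname{card}S)$. Its entry at $(x,x')$ is $E\,m(\operatorname{card}S)\chi_S(x)\chi_S(x')$, with $S$ uniformly distributed. This depends only on the Hamming distance $j$ of $x$ and $x'$. A row contains $\binom kj$ such entries, so each is at most $\max|m|\binom kj^{-1/2}$ in absolute value.

For $H$ this bound is at most $k^{-1/2}$ when $0<j<k$. For $j=k$ the entry is

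$$2^{-k}\sum_{i\le r}(-1)^i\binom ki=\pm2^{-k}\binom{k-1}r=O(k^{-1/2}).$$

This proves (ii).

For (iii), put $W:=\operatorname{card}S$ and $R:=(2W-k)/\sqrt k$. Let $J:=[z_0-2,z_0-1]$ for $U=V$ and $J:=[z_0+1,z_0+2]$ for $U=V^\perp$. Define $B$ by the multiplier

$$m(W):=1-1_J(R)\,Q_{W\bmod2}(R),$$

where $Q_0,Q_1$ are polynomials of degree at most five chosen so that

$$E\bigl(m(W)R^i\mid W\bmod2\bigr)=0,\qquad i=0,\dots,5.\tag{13}$$

Conditionally on either parity, $R$ is asymptotically standard normal and has bounded moments. The matrices of the two linear systems (13) therefore converge to the positive definite matrix $(\int_Jz^{i+l}\,d\Phi(z))_{0\le i,l\le5}$. For large $k$, the polynomials exist and have bounded coefficients. Hence $|B|=O(1)$, and the choice of $J$ puts the range of $I-B$ in $U$.

At distances $6\le j\le k-6$ the entries of $B$ are $O(k^{-3})$. For $j\le5$, the conditional expectation of $\chi_S(x)\chi_S(x')$ given $W$ is a polynomial of degree at most five in $W$. For $j\ge k-5$ it is $(-1)^W$ times such a polynomial. These entries vanish by (13), which proves (iii).

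To bound $\mathcal S(X)$ we use a polynomial construction known from Kahn, Linial and Samorodnitsky (1996). Let $\mathsf T_b$ be the Chebyshev polynomial of degree $b:=\lfloor k/4\rfloor$, let $a:=\lfloor\nu k\rfloor$ with a small fixed $\nu>0$, and put

$$Q(j):=\prod_{i=1}^a\Bigl(1-\frac ji\Bigr)\cdot\frac{\mathsf T_b\bigl((k+a-2j)/(k-a)\bigr)}{\mathsf T_b\bigl((k+a)/(k-a)\bigr)}.$$

Then $Q(0)=1$, and for large $k$ the degree is less than $k-r$. For $j=1,\dots,k$ and large $k$,

$$|Q(j)|\le2(ek/a)^a\bigl(1+2\sqrt{a/k}\bigr)^{-b}\le N^{-\eta}$$

with some $\eta>0$, provided that $\nu\log(e/\nu)<\frac14\log(1+2\sqrt\nu)$.

For any run $x'$, the function $Q(\operatorname{dist}(x,x'))\prod_ix_i$ contains only effects of order greater than $r$. Its orthogonality to $f\in V$ gives $|f(x')|\le N^{-\eta}|f|_1$. ■

Under (2), the critical order of interaction is thus

$$r^*=\frac k2+\frac{\sqrt k}2\,\Phi^{-1}\bigl(\kappa^*(\beta_0,\gamma)\bigr)+o(\sqrt k).\tag{14}$$

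For $\kappa<\kappa^*$, the number of corrupted responses needed to break down the ML estimator lies between $cN^\eta$ and $N^{1/2+o(1)}$ with probability tending to one. We have not determined the exact exponent, and none of our results treats $\kappa=\kappa^*$.

**Example 3 (Threshold degree).** The threshold degree of a Boolean function is the least degree of a polynomial which has its signs. Let the values of the function be independent and equal to $1$ with probability $\pi(\beta_0)$. By Theorems 2 and 4 and monotonicity in $r$, its threshold degree is given in probability by (14) with $\gamma=0$. For $\beta_0=0$, Anthony (2026) obtained the more precise value $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. Formula (14) gives the displacement from $k/2$ for every other fixed success probability.

In many experiments only a few factors are active. For such parameters no averaging over $\beta$ is needed.

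**Theorem 5.** *Consider the factorial models of order $r$ with $p/N\to\kappa\in(0,1)$. Suppose that the true linear predictor depends only on $j$ factors, where $j$ is fixed, and takes fixed values $b_1,\dots,b_{2^j}$ at their level combinations. Then conclusions (a) and (b) of Theorem 1 hold with*

$$\kappa^*:=\min_i\kappa^*(b_i,0),$$

*and with $c$ depending on $\kappa$ and the $b_i$.*

**Proof.** The level combinations divide the runs into $2^j$ subcubes. On each, the success probability is constant. The models of orders $r$ and $r-j$ in the remaining $k-j$ factors both have limiting ratio $\kappa$, so Theorems 2 and 4 apply to them with $\gamma=0$.

If $\kappa<\kappa^*$, we obtain on each subcube a vector with $1\le y_nv_n\le A$ which is orthogonal to the restrictions of all elements of $V$. Together these form a vector in $V^\perp$, and Lemmas 2 and 1 apply.

If $\kappa>\kappa^*(b_i,0)$ for some $i$, a polynomial of degree at most $r-j$ has the observed signs on the $i$th subcube. Its product with the indicator of that subcube is a nonzero element of $V$ without a wrong sign. Hence $\mathcal O(y,X)=0$. ■

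Since $\kappa^*(b,0)\to0$ as $|b|\to\infty$, a signal of given mean square can have an arbitrarily small critical ratio if it is concentrated on a small enough subcube. Some assumption on the direction of $\beta$, such as (2), is therefore necessary in Theorem 1.
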